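# INCLUSION PROBLEMS FOR REGULAR PATTERNS AND CO-REGULAR PATTERNS: THE EXACT NUMBER OF CONSTANT SYMBOLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular pattern is a string of constant symbols and pairwise distinct variables. Its co-pattern generates the strings that are at least as long as the pattern and do not match it. Terada proved that, over five or more constant symbols and under a proviso on lengths, the inclusion of an intersection of two such languages in a union of two is equivalent to a finite test and to a syntactic condition. We remove the proviso, allow any number of languages on both sides, and determine exactly how many constant symbols are needed. If $k$ patterns have to be avoided and none has more than $n$ consecutive constants, then $k+\log_2 n+O(1)$ symbols suffice, whereas the known compactness theorem requires $2k-1$. For one pattern and a union, the same threshold separates polynomial time from coNP-completeness.

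*Mathematics Subject Classification.* 68Q45, 68R15, 68Q17.
*Key words and phrases.* regular pattern, co-pattern, inclusion problem, compactness.

**1 Introduction.** Patterns are strings built from constant symbols and variables, and those without a repeated variable are called *regular*. Replacing the variables of a pattern $p$ by nonempty constant strings in all possible ways gives its language $L(p)$. These languages originate in Angluin's work on learning from positive examples [1]. Their inclusion problem is undecidable when variables may be repeated (Jiang et al. [6]). Decision trees over regular patterns have been applied to amino acid sequences (Arikawa et al. [2]). The negative branches of such trees lead to *co-patterns* $p^c$, where $L(p^c)$ consists of the strings outside $L(p)$ that are at least as long as $p$.

Terada [11, Theorem 5.2] studied the inclusion $L(\pi_1)\cap L(\pi_2)\subseteq L(\tau_1)\cup L(\tau_2)$ for regular patterns and co-patterns. Over at least five constant symbols, it is equivalent to a test on a finite set $T_4$ and to a syntactic condition. The theorem carries a proviso: if a co-pattern occurs on the left, then neither $\tau_j$ may be longer than both $\pi_1$ and $\pi_2$.

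Results of this kind rest on *compactness*, the property that $L(p)$ is contained in a union of $k$ regular pattern languages only if $p$ is an instance of one of the $k$ patterns. Mukouchi [7] proved it for $k=1$ and three symbols, and Arimura et al. [3] for $2k+1$ symbols. Sato et al. [9] showed that for $k\ge3$ it holds exactly when there are at least $2k-1$ symbols. The smaller bound $k+2$ is known for erasing patterns (Uemura and Sato [12]) and has been given for patterns without adjacent variables (Taketa et al. [10]).

Here we treat the inclusion
$$L(\pi_1)\cap\cdots\cap L(\pi_s)\subseteq L(\tau_1)\cup\cdots\cup L(\tau_t)$$
for all $s$ and $t$. Let $k$ be the number of co-patterns on the left plus the number of patterns on the right, and suppose that none of these has more than $n$ consecutive constants. Put $\lambda=\lfloor\log_2 n\rfloor$ and
$$\sigma_1(k,n)=k+1+\min\{k,\lambda\},\qquad \sigma_2(k,n)=k+\max\{2,\min\{k-1,\lambda\}\}.$$

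Our main result, Theorem 5.1, states that the inclusion, a finite test and a syntactic condition are equivalent over $\sigma_1(k,n)$ symbols, with no proviso. If no co-pattern on the right is longer than every $\pi_i$, then $\sigma_2(k,n)$ symbols suffice. Both numbers are best possible, the second for $n\ge2$. Terada's theorem follows, without its proviso (Corollary 5.5).

The bounds improve on [3, 9] already for one pattern and a union (Theorem 3.1). For $k\ge4$, the bound $2k-1$ is needed only for patterns with at least $2^{k-1}$ consecutive constants. Over twenty symbols, for example, [9] covers $k\le10$, while we cover $k\le18$ for $n\le7$ and $k\le16$ for $n\le31$. We also show that, one symbol below the threshold, the inclusion problem is coNP-complete (Theorem 4.1). So no other criterion checkable in polynomial time can lower the threshold, unless $\mathrm P=\mathrm{NP}$.

**2 Regular Patterns, Co-Patterns and Blocks.** We follow the notation of [11]. The finite alphabet of constant symbols is $\Sigma$, and $\sharp S$ is the cardinality of a set $S$. From now on, all patterns are regular and nonempty, and are identified up to renaming of variables. The length of $p$ is $l_p$, and $\chi_l=x_1\cdots x_l$. The *width* $\operatorname{wd}(p)$ is the greatest number of consecutive constant symbols in $p$. The width of a finite set of patterns is the greatest width of a member, or $0$ if the set is empty.

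We write $p\preceq q$, and call $p$ an *instance* of $q$, if $p$ results from $q$ by substituting nonempty strings for variables. Thus $L(q)=\{w\in\Sigma^+\mid w\preceq q\}$. If $p\preceq q$, then $l_q\le l_p$ and $\operatorname{wd}(q)\le\operatorname{wd}(p)$. We put
$$S_i(p)=\{w\in L(p)\mid |w|\le i\,l_p\},$$
and extend $L$ and $S_i$ to sets of patterns by taking unions. The relation $P\sqsubseteq Q$ means that each member of $P$ is an instance of a member of $Q$. The set of $\preceq$-maximal common instances of $P$ is $\operatorname{mi}P$. A pattern $p$ containing a constant has a co-pattern $p^c$, of length $l_p$, with
$$L(p^c)=\{w\in\Sigma^+\mid |w|\ge l_p,\ w\notin L(p)\}.$$

The next facts come from [7, 8]. We include their short proofs.

**Lemma 2.1** *(1) Each common instance of a nonempty finite set $P$ is an instance of a member of $\operatorname{mi}P$.*

*(2) If $r\preceq p$ and $r\preceq q$, then $p$ and $q$ have a common instance $r'$ with $r\preceq r'$ and $l_{r'}\le l_p+l_q$.*

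*Proof.* Assertion (1) holds because a pattern is an instance of only finitely many patterns. For (2), cut $r$ at the boundaries of the images of the symbols of $p$ and of $q$. This gives at most $l_p+l_q$ pieces. Keep each piece that is the image of a constant of $p$ or $q$, and replace every other piece by a new variable. ∎

In particular, $\operatorname{mi}P$ is finite.

Take three new symbols $\vdash,\dashv,\star$. A *text* is a string ${\vdash}w{\dashv}$ with $w\in(\Sigma\cup\{\star\})^+$. The text of a pattern $p$ is ${\vdash}p{\dashv}$ with every variable replaced by $\star$. For a pattern $q$, write
$${\vdash}q{\dashv}=f_0x_1f_1\cdots x_df_d,$$
where the $f_i$ contain no variables and may be empty. These are the *blocks* of $q$. A *placement* of $q$ in a text is a choice of occurrences of $f_0,\dots,f_d$, in this order, with at least one symbol between consecutive occurrences. If a placement exists, then $q$ *matches* the text.

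By regularity, $p\preceq q$ if and only if $q$ matches the text of $p$. This can be tested in polynomial time by placing each block as far to the left as possible.

Finally, a string $f$ *spans* $z$ *in* $(u,v)$ if $f=yzy'$ for a suffix $y$ of $u$ and a prefix $y'$ of $v$, either of which may be empty.

**3 Inclusion Problem (1).** We begin with the inclusion
$$L(p)\subseteq L(Q)$$
for a pattern $p$ and a finite set $Q$ of patterns.

**Theorem 3.1** *Let $\sharp Q\le k$ and $n\ge1$. Suppose that $\operatorname{wd}(Q)\le n$ or $\operatorname{wd}(p)<n$. For each $i\in\{1,2\}$, if $\sharp\Sigma\ge\sigma_i(k,n)$, then*
$$S_i(p)\subseteq L(Q)\iff L(p)\subseteq L(Q)\iff \{p\}\sqsubseteq Q.$$

We will replace the stars in the text of $p$ one at a time, without creating a match. Five lemmas describe a single replacement.

**Lemma 3.2** *Suppose that $q$ does not match the text $u\star v$, but matches $uav$ for some $a\in\Sigma$. Then $q$ has a nonempty block $f$ such that, whenever $q$ matches $uzv$ with $z\in\Sigma^+$, some occurrence of $f$ contains a position of $z$.*

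We call $f$ a *critical block* of $q$.

*Proof.* Fix a placement in $uav$. The position of $a$ belongs to the occurrence of some block $f_i$, since otherwise $q$ would match $u\star v$. The earlier blocks lie in $u$ and the later ones in $v$.

Now take a placement in $uzv$. If it puts $f_i$ inside $u$, combine its occurrences of $f_0,\dots,f_i$ with the occurrences of $f_{i+1},\dots,f_d$ from the first placement. This gives a placement in $u\star v$, a contradiction. By symmetry, $f_i$ is not put inside $v$. So we may take $f=f_i$. ∎

The case $c=1$ of the next lemma is the fact behind Mukouchi's three-symbol theorem [7].

**Lemma 3.3** *For $c\ge1$, a string $f$ spans at most $c+1$ strings of length $c$ in $(u,v)$.*

*Proof.* Suppose that $f=y_iz_iy_i'$ for distinct $z_0,\dots,z_{c+1}$ of length $c$, where the $y_i$ are suffixes of $u$ and the $y_i'$ are prefixes of $v$. The numbers $e_i=|y_i|$ are distinct, and we may assume $e_0<\cdots<e_{c+1}$. Write $f[e]$ for the $e$-th symbol of $f$, and fix $j$ with $1\le j\le c$.

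Since $e_0+j\le e_j$ and $y_j$ is a suffix of $y_{c+1}$,
$$f[e_0+j]=f[e_0+j+e_{c+1}-e_j].$$
Since $e_{c+1}+j>e_j+c$ and $y_j'$ is a prefix of $y_0'$,
$$f[e_{c+1}+j]=f[e_{c+1}+j-e_j+e_0].$$
The right-hand sides coincide for every $j$. Hence $z_0=z_{c+1}$, a contradiction. ∎

Thus a block excludes at most two symbols, which explains the factor $2$ in the earlier bounds. We show that only logarithmically many blocks can exclude disjoint pairs. The count is a two-sided form of the logarithmic bound for string-matching automata (Hancart [5]).

**Lemma 3.4** *Let $a_1,b_1,\dots,a_m,b_m$ be $2m$ distinct symbols, where $m\ge1$. Suppose that $a_iB_i$ is a suffix of $u$ and $B_ib_i$ is a prefix of $v$ for each $i$. Then some $B_i$ has length at least $2^m-2$.*

*Proof.* The $B_i$ have distinct lengths because the $b_i$ are distinct. Assume $|B_1|<\cdots<|B_m|$. For $i<j$, the string $B_j$ begins with $B_ib_i$ and ends with $a_iB_i$.

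Let $N_i$ be the number of occurrences of $B_i$ in $B_m$, the empty string occurring $|B_m|+1$ times. For $j<m$, the string $B_jb_j$ occurs at least $N_{j+1}$ times in $B_m$. If $i\le j$, each of these occurrences gives an occurrence of $B_i$ followed by $b_j$. Different $j$ give different occurrences, and there is one more at the end of $B_m$. Therefore
$$N_m=1,\qquad N_i\ge1+N_{i+1}+\cdots+N_m,$$
and so $N_i\ge2^{m-i}$.

For $i<m$, it follows that $b_i$ occurs at least $N_{i+1}\ge2^{m-i-1}$ times in $B_m$. By the mirror argument, so does $a_i$. All these symbols are distinct, so $|B_m|\ge2\sum_{i=1}^{m-1}2^{m-i-1}=2^m-2$. ∎

**Lemma 3.5** *Suppose that at most $k$ blocks together span at least $k+m$ constant symbols in $(u,v)$, where $m\ge1$. Then $m\le k$, one of the blocks contains $2^m$ consecutive constants, and $v$ begins with $2^m-1$ constants.*

*Proof.* Go through the blocks in any order. By Lemma 3.3, each spans at most two symbols not spanned earlier. At least $m$ blocks must contribute two new symbols, so $m\le k$. Choose $m$ such blocks. Their pairs of symbols are disjoint.

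Write the $i$-th chosen block as $A_ia_iB_ib_iC_i$, displaying the positions at which it spans its two symbols. Then $a_iB_i$ is a suffix of $u$ and $B_ib_i$ is a prefix of $v$. The string $a_iB_ib_i$ consists of constants, since a block has no star and has end markers only at its ends. By Lemma 3.4, some $B_i$ has length at least $2^m-2$. ∎

**Lemma 3.6** *Let $F$ be a set of nonempty strings with $\sharp\Sigma\ge\sharp F+2$. For all $u$ and $v$ there is $z\in\Sigma^4$ such that no occurrence in $uzv$ of a member of $F$ contains a position of $z$.*

*Proof.* Remove the one-symbol members of $F$ from both $F$ and $\Sigma$. This preserves the hypothesis, so we may assume that all members have length at least two. Put $k=\sharp F$.

At least two symbols of $\Sigma$ end no member of $F$. One of them, say $a$, is the next-to-last symbol of at most $k/2$ members. Hence there are at least $k/2+2$ symbols $c$ such that no member ends in $ac$. Symmetrically, there are a symbol $b$ that begins no member, and at least $k/2+2$ symbols $d$ such that no member begins with $db$.

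For such $c$ and $d$, put $z=acdb$. An occurrence of $f\in F$ that meets $z$ cannot end in its first two positions or begin in its last two. So $f$ spans $cd$ in $(ua,bv)$. By Lemma 3.3, this excludes at most $3k$ pairs $(c,d)$. Some pair remains, because
$$(k/2+2)^2-3k=(k/2-1)^2+3>0.\qquad∎$$

*Proof of Theorem 3.1.* The implications from right to left are clear. Assume $\{p\}\not\sqsubseteq Q$, so that no member of $Q$ matches the text of $p$. We preserve this property while replacing the stars from left to right.

Let $u\star v$ be the current text, with its leftmost star displayed. Then $v$ is still a suffix of the text of $p$. If some $uav$ with $a\in\Sigma$ is matched by no member of $Q$, replace the star by $a$. Otherwise call the step *obstructed*.

At an obstructed step, let $k'$ be the number of members of $Q$ that match some $uav$. Their critical blocks span every symbol of $\Sigma$ in $(u,v)$. Apply Lemma 3.5 with $m=\sharp\Sigma-k'\ge1$. Either hypothesis on widths gives $2^m\le n$. Hence
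$$\sharp\Sigma\le k'+\min\{k',\lambda\}.\tag{$*$}$$

If $\sharp\Sigma\ge\sigma_1(k,n)$, then $(*)$ is impossible. No step is obstructed, and we obtain a string in $S_1(p)\setminus L(Q)$.

If $\sharp\Sigma\ge\sigma_2(k,n)$, then $(*)$ forces $k'=k$. So at an obstructed step every member of $Q$ has a critical block. Apply Lemma 3.6 to these blocks and replace the star by the resulting $z\in\Sigma^4$. By Lemma 3.2, no match arises. Moreover $m\ge2$, so by Lemma 3.5 this variable is followed in $p$ by three constants. There are therefore at most $l_p/4$ obstructed steps. The final string has length at most $7l_p/4$ and lies in $S_2(p)\setminus L(Q)$. ∎

**Theorem 3.7** *Let $k,n\ge1$.*

*(1) If $\sharp\Sigma<\sigma_1(k,n)$, there are $p$ and $Q$ with $\sharp Q\le k$, $\operatorname{wd}(p)<n$ and $\operatorname{wd}(Q)\le n$ such that $S_1(p)\subseteq L(Q)$ but $\{p\}\not\sqsubseteq Q$.*

*(2) If $n\ge2$ and $\sharp\Sigma<\sigma_2(k,n)$, they can be chosen with $L(p)\subseteq L(Q)$.*

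We use a doubling construction that follows the example for $2k-2$ symbols in [9]. Over $A_m=\{a_1,b_1,\dots,a_m,b_m\}$, define
$$B_1=\varepsilon,\qquad B_{i+1}=B_ib_ia_iB_i,\qquad F_i=a_iB_ib_i,\qquad U_m=a_mB_m,\qquad V_m=B_mb_m.$$
Let $A_0$, $U_0$ and $V_0$ be empty. Then $|F_i|=2^i$ and $|U_m|=|V_m|=2^m-1$.

**Lemma 3.8** *For $1\le i\le m$, the string $F_i$ occurs in $U_ma_iV_m$ and in $U_mb_iV_m$, but neither in $U_m$ nor in $V_m$. Moreover, $F_1$ occurs in $U_1zV_1$ for every $z\in A_1^+$.*

*Proof.* The first two occurrences exist because $B_ib_i$ is a prefix of $V_m$ and $a_iB_i$ is a suffix of $U_m$.

By induction on $j$, between any $a_i$ and a later $b_i$ in $B_j$ there is a symbol of index greater than $i$. The same then holds in $U_m$ and $V_m$. Since $B_i$ contains only smaller indices, $F_i$ occurs in neither.

Finally, a string over $A_1$ that begins with $a_1$ and ends with $b_1$ contains $a_1b_1$. ∎

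*Proof of Theorem 3.7.* For $2m\le\sharp\Sigma$, regard $A_m$ as a subset of $\Sigma$ and put
$$p_m=x_1U_mx_2V_mx_3,\qquad Q_m=\{xF_iy\mid 1\le i\le m\}\cup\{xcy\mid c\in\Sigma\setminus A_m\}.$$
Then $\sharp Q_m=\sharp\Sigma-m$, $\operatorname{wd}(p_m)<2^m$ and $\operatorname{wd}(Q_m)\le2^m$. Lemma 3.8 gives $S_1(p_m)\subseteq L(Q_m)$ and $\{p_m\}\not\sqsubseteq Q_m$. For $m\le1$ we also have $L(p_m)\subseteq L(Q_m)$.

For (1), take $m=\max\{0,\sharp\Sigma-k\}$. Then $m\le\min\{k,\lambda\}$ and $2m\le\sharp\Sigma$. The same choice proves (2) when $\sharp\Sigma\le k+1$.

In the remaining case of (2), take $m=\sharp\Sigma-k+1$. Then $m\le\min\{k-1,\lambda\}$, $2m\le\sharp\Sigma$ and $\sharp Q_m=k-1$. Take $p=p_m$ and $Q=Q_m\cup\{\chi_{l_p+1}\}$. ∎

**4 Inclusion Problem (2).** Next we regard
$$L(p)\subseteq L(Q)$$
as a decision problem with input $(\Sigma,p,Q)$. Put $\delta(1)=1$, and $\delta(n)=\max\{2,\lfloor\log_2n\rfloor\}$ for $n\ge2$.

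**Theorem 4.1** *Fix integers $n\ge1$ and $d$, and restrict the problem to inputs with $\operatorname{wd}(Q)\le n$ and $\sharp\Sigma\ge\sharp Q+d$. It is solvable in polynomial time if $d\ge\delta(n)$, and it is coNP-complete if $d<\delta(n)$.*

For $d\ge\delta(n)$, Theorem 3.1 reduces the problem to the tests $p\preceq q$ for $q\in Q$. The other half follows from two lemmas.

**Lemma 4.2** *The problem belongs to coNP, without any restriction on the input.*

*Proof.* Let $H$ consist of the empty string and all prefixes of blocks of members of $Q$. Consider the text of a string in $L(p)\setminus L(Q)$, and the value $z$ of one variable. After each symbol of $z$, record the longest member of $H$ that is a suffix of the text read so far. If $|z|>\sharp H$, two records are equal. Delete the part of $z$ between them. The value remains nonempty.

Suppose that the shorter text had a placement of some $q\in Q$. Keep the occurrences that end at or before the point of deletion, and shift the others to the right by the deleted length. If an occurrence crosses that point, its left part is a suffix of the common record, so it is still an occurrence after the shift. This gives a placement in the original text, which is impossible.

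Hence a nonempty $L(p)\setminus L(Q)$ contains a string of length at most $l_p\cdot\sharp H$. ∎

**Lemma 4.3** *For each $n\ge1$, the problem is coNP-hard on inputs with $\operatorname{wd}(Q)\le n$ and $\sharp\Sigma=\sharp Q+\delta(n)-1$.*

*Proof.* An instance of 3-Partition consists of positive integers $E,e_1,\dots,e_{3g}$ with $E/4<e_i<E/2$ and $\sum_i e_i=gE$. It asks whether the $e_i$ can be divided into $g$ classes, each of sum $E$. This problem is NP-complete even when the integers are written in unary [4].

For a constant string $w=w_1\cdots w_j$, put $\langle w\rangle=x_0w_1x_1\cdots w_jx_j$. This pattern has width one. It generates the strings that contain $w$ as a subsequence at pairwise nonadjacent positions, none of which is first or last.

We use the alphabet $\Sigma=A\cup\{\diamond,c_1,\dots,c_{3g}\}$ and the pattern
$$p=\bigl((D\,U\,x\,V)^E\,D^E\bigr)^g,$$
where every occurrence of $x$ stands for a new variable. The variables thus form $g$ groups of $E$. We choose $A,D,U,V$ and a set $G$ of patterns as follows.

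- For $n=1$, let $A=\{o\}$, $U=V=o$ and $D=o\diamond o$. Let $G=\{\langle o^{M+1}\rangle\}$, where $M$ is the number of factors $oo$ in $p$.
- For $n\ge2$, let $A=A_\lambda$, $U=U_\lambda$, $V=V_\lambda$ and $D=a_1\diamond b_1$. Let $G$ consist of $xF_1y,\dots,xF_\lambda y$ and, if $\lambda\ge2$, also $\chi_{l_p+1}$.

In each case $\operatorname{wd}(G)\le n$ and $\sharp A-\sharp G=\delta(n)-1$. We claim the following for substitutions into $p$.

(a) If each variable receives a single symbol $c_i$, the result is not in $L(G)$.

(b) If some variable receives a value in $A^+$, the result is in $L(G)$.

Let $n=1$. In (a), apart from the two end symbols, the occurrences of $o$ form $M$ runs of length two. Each run supplies at most one position. In (b), two of these pairs merge into a run of length at least five, which supplies three positions. Each of the other $M-2$ pairs supplies one more.

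Let $n\ge2$. In (a), the result has length $l_p$, and its maximal factors over $A$ are $a_1$, $b_1$, $b_1a_1$, $b_1U$ and $Va_1$. Since $F_i$ begins with $a_i$ and ends with $b_i$, an occurrence of it would lie in $U$ or $V$, contrary to Lemma 3.8. Assertion (b) follows from Lemma 3.8 if $\lambda=1$ or the value is a single symbol. Otherwise the result is in $L(\chi_{l_p+1})$. This proves the claim.

Let $N$ be the number of occurrences of $\diamond$ in $p$, and put
$$Q=G\cup\{\langle\diamond^{N+1}\rangle\}\cup\{\langle c_i\diamond^{e_i}c_i\rangle\mid1\le i\le3g\}.$$
The construction takes polynomial time, and $\sharp\Sigma-\sharp Q=\delta(n)-1$.

Suppose that a partition exists. Assign its classes to the groups, and substitute $c_i$ for $e_i$ consecutive variables in the appropriate group. The result has $N$ symbols $\diamond$, of which at most $e_i-1$ lie between two occurrences of $c_i$. Together with (a), this shows that it is outside $L(Q)$.

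Conversely, take a substitution whose result is outside $L(Q)$. No value contains $\diamond$, because $\langle\diamond^{N+1}\rangle\in Q$. By (b), each value contains some $c_i$. Label the variable with one such $i$. Two variables labelled $i$ are separated by fewer than $e_i$ symbols $\diamond$. Hence all variables labelled $i$ lie in one group, and there are at most $e_i$ of them. There are $\sum_i e_i$ variables in all, so exactly $e_i$ have label $i$. The groups now define a partition into classes of sum $E$.

Thus a partition exists if and only if $L(p)\not\subseteq L(Q)$. ∎

**5 Inclusion Problem (3).** We turn to the general inclusion
$$L(\pi_1)\cap\cdots\cap L(\pi_s)\subseteq L(\tau_1)\cup\cdots\cup L(\tau_t),$$
where $s\ge1$ and each $\pi_i$ and $\tau_j$ is a pattern or a co-pattern. Denote the left side by $K$ and the right side by $K'$, and put $l=\max_i l_{\pi_i}$. We sort the data as follows.

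- $P_0$ consists of $\chi_l$ and the patterns among the $\pi_i$.
- $Q$ consists of the patterns among the $\tau_j$ and the patterns $p$ for which $p^c$ is among the $\pi_i$.
- $q_1^c,\dots,q_h^c$ are the co-patterns among the $\tau_j$, with lengths $\ell_1\le\cdots\le\ell_h$.

Put $\ell_{h+1}=\infty$ and $P_i=P_0\cup\{q_1,\dots,q_i\}$, and define
$$R=\bigcup_{i=0}^{h}\{r\in\operatorname{mi}P_i\mid l_r<\ell_{i+1}\},\qquad T_c=K\cap S_c(\operatorname{mi}P_0).$$
The finite set $T_c$ depends only on the $\pi_i$. For $s=2$ it is the set $T_c(\pi_1,\pi_2)$ of [11].

**Theorem 5.1** *Let $\sharp Q\le k$ and $n\ge1$. Suppose that $\operatorname{wd}(Q)\le n$ or $\operatorname{wd}(R)<n$. Under the hypotheses in either row of Table 1, with $c$ taken from that row, the following are equivalent:*

*(1) $T_c\subseteq K'$,  (2) $K\subseteq K'$,  (3) $R\sqsubseteq Q$.*

| Case | Alphabet | Lengths | $c$ |
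|---|---|---|---|
| A | $\sharp\Sigma\ge\sigma_1(k,n)$ | arbitrary | $2^h$ |
| B | $\sharp\Sigma\ge\sigma_2(k,n)$ | $\ell_1,\dots,\ell_h\le l$ | $2(h+1)$ |

Table 1: Hypotheses and test sets

Two lemmas reduce the theorem to Theorem 3.1.

**Lemma 5.2** *A constant string $w$ lies in $K\setminus K'$ if and only if $w\notin L(Q)$ and, for some $i\in\{0,\dots,h\}$, it is a common instance of $P_i$ with $|w|<\ell_{i+1}$.*

*Proof.* By the definitions, $w\in K\setminus K'$ means that $w$ is a common instance of $P_0$, that $w\notin L(Q)$, and that for each $j$ either $w\in L(q_j)$ or $|w|<\ell_j$. If this holds, take for $i$ the number of indices $j$ with $\ell_j\le|w|$. Conversely, the stated condition gives the first alternative for $j\le i$ and the second for $j>i$. ∎

**Lemma 5.3** *For each $r\in R$, there are $r_0\in\operatorname{mi}P_0$, an index $i$ and a common instance $r'$ of $P_i$ such that*
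$$r\preceq r'\preceq r_0,\qquad l_{r'}<\ell_{i+1},\qquad l_{r'}\le2^h\,l_{r_0}.$$
*If $\ell_1,\dots,\ell_h\le l$, then also $l_{r'}\le(h+1)\,l_{r_0}$.*

*Proof.* Let $r\in\operatorname{mi}P_j$ with $l_r<\ell_{j+1}$. By Lemma 2.1(1), choose $r_0\in\operatorname{mi}P_0$ with $r\preceq r_0$.

Suppose that a common instance $r_i$ of $P_i$ with $r\preceq r_i\preceq r_0$ has been constructed. If $l_{r_i}<\ell_{i+1}$, stop and put $r'=r_i$. Otherwise
$$\ell_{i+1}\le l_{r_i}\le l_r<\ell_{j+1},$$
so $i<j$ and $r\preceq q_{i+1}$. Lemma 2.1(2) gives a common instance $r_{i+1}$ of $r_i$ and $q_{i+1}$ with $r\preceq r_{i+1}$ and $l_{r_{i+1}}\le l_{r_i}+\ell_{i+1}$.

There are at most $h$ steps, and each at most doubles the length. Under the additional hypothesis, each step adds at most $l\le l_{r_0}$. ∎

*Proof of Theorem 5.1.* Assertion (2) implies (1) because $T_c\subseteq K$.

Suppose that (2) fails, and take $w$ and $i$ as in Lemma 5.2. Then $w\preceq r$ for some $r\in\operatorname{mi}P_i$. Since $l_r\le|w|<\ell_{i+1}$, we have $r\in R$. Since $w\notin L(Q)$, we have $\{r\}\not\sqsubseteq Q$. So (3) implies (2). These two implications hold over every alphabet.

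Suppose that (3) fails at $r\in R$, and take $r_0,i,r'$ from Lemma 5.3. As $r\preceq r'$, we have $\{r'\}\not\sqsubseteq Q$ and $\operatorname{wd}(r')\le\operatorname{wd}(R)$. Hence Theorem 3.1 applies to $r'$ and $Q$.

In case A it gives $w\in S_1(r')\setminus L(Q)$. Then $|w|=l_{r'}<\ell_{i+1}$ and $|w|\le2^hl_{r_0}$.

In case B it gives $w\in S_2(r')\setminus L(Q)$, so $|w|\le2(h+1)l_{r_0}$. Here $l\le l_{r'}<\ell_{i+1}$ forces $i=h$, and so again $|w|<\ell_{i+1}$.

In both cases $w\in K\setminus K'$ by Lemma 5.2, and $w\in S_c(r_0)$. Thus (1) fails. ∎

**Theorem 5.4** *Let $k,n\ge1$. Over every alphabet with fewer than $\sigma_1(k,n)$ symbols, the implication from (2) to (3) in case A fails for some patterns and co-patterns. For $n\ge2$, the same is true of $\sigma_2(k,n)$ and case B. If $\sharp\Sigma\ge2$ and $h\ge1$, the index $2^h$ in case A cannot be replaced by $2^h-1$.*

*Proof.* For case B, use Theorem 3.7(2), where $h=0$ and $R=\{p\}$.

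For case A, take $p=p_m$ and $Q=Q_m$ from the proof of Theorem 3.7(1). If $m=0$, then already $L(p)\subseteq L(Q)$ and $R=\{p\}$. If $m\ge1$, put $q_1=a_1^{l_p+1}$. This string is not in $L(p)$, so $L(p)\subseteq L(Q)\cup L(q_1^c)$, and $p\in R$. In either case (3) fails at $p$.

For the last assertion, let $a,b$ be distinct constants and let $N\ge3$. Put $N_0=N$ and $N_i=2^{i-1}(N-1)$ for $i\ge1$. These numbers are distinct, and $N_0+\cdots+N_{i-1}=N_i+1$. With $q_i=x\,b\,a^{N_i}b\,y$, consider
$$L(q_0)\subseteq L(q_1^c)\cup\cdots\cup L(q_h^c).$$
Here $Q$ is empty. The inclusion fails, because $q_0,\dots,q_h$ have a common instance.

A string in $L(q_0)\cap\cdots\cap L(q_{i-1})$ contains disjoint runs of $a$ of lengths $N_0,\dots,N_{i-1}$, and at least four further symbols. It is therefore longer than $q_i$. By induction, every counterexample to the inclusion lies in $L(q_0)\cap\cdots\cap L(q_h)$, and so is longer than $2^h(N-1)$. The strings of $T_{2^h-1}$ have length at most $(2^h-1)(N+4)$, which is smaller for large $N$. ∎

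We now return to two languages on each side. Under Terada's proviso, condition (3) spells out the entries of [11, Table 3], up to a redundant inequality on lengths. The following statement therefore contains [11, Theorem 5.2].

**Corollary 5.5** *Let $s=t=2$ and $\sharp\Sigma\ge5$. For patterns and co-patterns of arbitrary lengths, the statements $T_4\subseteq K'$, $K\subseteq K'$ and $R\sqsubseteq Q$ are equivalent.*

*Proof.* Let $k$ be the number of co-patterns on the left plus the number of patterns on the right. The index $c$ in Theorem 5.1 may always be increased.

If $k\le2$, then $\sigma_1(k,n)\le5$ for all $n$ and $2^h\le4$, so case A applies. If $k=4$, then $h=0$ and $R=\{\chi_l\}$, so case A applies with $n=1$.

Let $k=3$. Then $h\le1$ and $\sigma_2(3,n)=5$ for all $n$. Case B applies unless $h=1$ and $\ell_1>l$. In that situation $P_0=\{\chi_l\}$, and every member of $R$ is an instance of $\chi_l$. If $\{\chi_l\}\sqsubseteq Q$, then $R\sqsubseteq Q$ and all three statements hold. Otherwise Theorem 3.1 with $n=1$ gives a string of length $l$ outside $L(Q)$. By Lemma 5.2 it lies in $T_1\setminus K'$, and all three statements fail. ∎

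Five symbols are necessary here. Over $\{a,b,c,d\}$ we have
$$L(xaybz)\cap L((xaby)^c)\subseteq L(xcy)\cup L(xdy),$$
although (3) fails.

The cases outside the proviso cannot be settled by discarding the longer $\tau_j$, as [11, Theorem 5.1] asserts. Indeed,
$$L(xay)\cap L((ccc)^c)\subseteq L((xby)^c)\cup L(\chi_4),$$
but $aaba$ belongs to the left side and not to $L((xby)^c)$.

## References

[1] D. Angluin, *Finding patterns common to a set of strings*, Journal of Computer and System Sciences, **21** (1980) 46–62.

[2] S. Arikawa, S. Kuhara, S. Miyano, Y. Mukouchi, A. Shinohara, and T. Shinohara, *A machine discovery from amino acid sequences by decision trees over regular patterns*, New Generation Computing, **11** (1993) 361–375.

[3] H. Arimura, T. Shinohara, and S. Otsuki, *Finding minimal generalizations for unions of pattern languages and its application to inductive inference from positive data*, in Proceedings of STACS, Lecture Notes in Computer Science, **775** (1994).

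[4] M.R. Garey and D.S. Johnson, "Computers and Intractability," Freeman, San Francisco, (1979).

[5] C. Hancart, *On Simon's string searching algorithm*, Information Processing Letters, **47** (1993) 95–99.

[6] T. Jiang, A. Salomaa, K. Salomaa, and S. Yu, *Decision problems for patterns*, Journal of Computer and System Sciences, **50** (1995) 53–63.

[7] Y. Mukouchi, *Containment problems for pattern languages*, IEICE Transactions on Information and Systems, **E75-D** (1992) 420–425.

[8] M. Sato and Y. Mukouchi, *Learning of languages generated by patterns from positive examples*, Scientiae Mathematicae Japonicae, **8** (2003) 479–485.

[9] M. Sato, Y. Mukouchi, and D. Zheng, *Characteristic sets for unions of regular pattern languages and compactness*, Lecture Notes in Artificial Intelligence, **1501** (1998) 220–233.

[10] N. Taketa, T. Uchida, T. Shoudai, S. Matsumoto, Y. Suzuki, and T. Miyahara, *Compactness of finite union of regular patterns and regular patterns without adjacent variables*. (Cited from memory; not used in the proofs.)

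[11] M. Terada, *Inclusion problems of languages generated by regular patterns and co-regular patterns*, (2004).

[12] J. Uemura and M. Sato, *Compactness and learning of classes of unions of erasing regular pattern languages*, in Proceedings of the 13th International Conference on Algorithmic Learning Theory, (2002).
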